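# The extremal types theorem for generalized order statistics with unequal parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider generalized order statistics with a fixed $k>0$ and an arbitrary fixed sequence of parameters $m_j\ge-1$. Assume that their maximum tends to infinity when the parent is exponential, which is automatic for bounded sequences. We obtain necessary and sufficient conditions, on the sequence and the parent together, for the linearly normalized maximum to have a non-degenerate limit. Either $m_n$ tends to a limit in $(-1,\infty]$ and the parent lies in a classical domain of attraction, or the variance of the exponential maximum diverges and the parent satisfies a condition of record type. Up to sign, the limit laws are exactly the generalized gamma (including log-gamma), generalized Pareto, normal and lognormal laws. If either assumption is dropped, every law is a limit. Under the first alternative we also characterize the convergence of bivariate upper extremes with an independent random sample size.

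## 1. Introduction

Generalized order statistics (GOS), due to Kamps (1995), place ordinary order statistics, record values and progressively censored samples in one model. Fix $k>0$, a real sequence $m_1,m_2,\dots$ and a distribution function (df) $F$, and suppose that
$$\gamma_{r,n}=k+\sum_{j=r}^{n-1}(m_j+1)>0,\qquad 1\le r\le n.$$
Let $E,E_0,E_1,\dots$ be independent standard exponential random variables (rv's). The GOS can be represented as (Cramer and Kamps, 2003)
$$X_{r:n}=U(T_{r,n}),\qquad T_{r,n}=\sum_{j=1}^r\frac{E_j}{\gamma_{j,n}},\qquad U(t)=F^{-1}(1-e^{-t}).$$
No continuity of $F$ is assumed. The mean and variance of $T_n=T_{n,n}$ are
$$\mu_n=\sum_{j=1}^n\gamma_{j,n}^{-1},\qquad \sigma_n^2=\sum_{j=1}^n\gamma_{j,n}^{-2}.$$

Put $h_c(x)=(e^{cx}-1)/c$ and $h_0(x)=x$. The df $F$ belongs to the classical max-domain of attraction with index $c$, written $F\in D(c)$, if and only if there is a function $a(t)>0$ with
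$$\frac{U(t+x)-U(t)}{a(t)}\longrightarrow h_c(x),\qquad t\to\infty,\quad x\in\mathbb R \tag{1.1}$$
(de Haan and Ferreira, 2006, Theorem 1.1.6).

The limit theory of $X_{n:n}$ is complete for constant sequences:

1. For $m_j\equiv m>-1$, the $m$-GOS, a non-degenerate limit exists exactly when $F\in D(c)$ for some $c$. The limit is a signed power or logarithm of a gamma rv (Nasri-Roudsari, 1996).
2. For $m_j\equiv-1$, the record values, the limit is normal or, up to sign, lognormal (Resnick, 1973).

Barakat et al. (2014) found the bivariate limits for $m$-GOS. Abd Elgawad et al. (2017) added an independent random size $\nu_n$. Their Theorem 2.1 states that any two of the following imply the third: convergence for fixed sizes, weak convergence of $\nu_n/n$, and convergence to the corresponding mixture for random sizes.

Unequal parameters were studied by Cramer (2003, 2014) and by Barakat and El-Adll (2012), also for triangular arrays. To our knowledge, the existing results start from conditions on the parameters which give $T_n$ a limit law. The general theory of monotone transformations of Balkema (1973) also starts from such a limit. For an arbitrary sequence, $T_n$ need not have a limit law, $\mu_n$ need not be monotone, and $U$ might conceivably cancel the oscillations of $T_n$.

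The aim of this paper is to solve the limit problem for the maximum under the sole assumptions
$$m_j\ge-1\ \text{ for all }j,\qquad \mu_n\to\infty. \tag{1.2}$$
The first says that $\gamma_{1,n}\ge\dots\ge\gamma_{n,n}$. Since then $k\sigma_n^2\le\mu_n$, the second says that $T_n\to\infty$ in probability. It holds for bounded sequences and, by comparison with a harmonic sum, whenever $m_n=o(\log n)$.

Section 2 contains the classification and a random index theorem. Section 3 shows that neither assumption in (1.2) can be dropped, and that two implications in the theorem of Abd Elgawad et al. fail beyond $m$-GOS.

Throughout, $\xrightarrow{w}$ denotes weak convergence and $N$ is a standard normal rv with df $\Phi$. For functions, $g\simeq g_1$ means $g=Ag_1+B$ with constants $A>0$ and $B$. Two laws have the same *type* if they differ by such an affine map. Monotone limit functions are taken right-continuous, and convergence to them is understood at their continuity points.

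## 2. Asymptotic extremes under an arbitrary parameter sequence

### 2.1 The limit laws and their domains of attraction

**Theorem 2.1.** *Assume (1.2). There are constants $a_n>0$, $b_n$ and a non-degenerate rv $W$ with*
$$(X_{n:n}-b_n)/a_n\xrightarrow{w}W \tag{2.1}$$
*if and only if one of the following holds for some $c\in\mathbb R$.*

**(C1)** *$m_n\to m\in(-1,\infty)$ and $F\in D(c)$.*

**(C2)** *$m_n\to\infty$ and $F\in D(c)$.*

**(C3)** *$\sigma_n\to\infty$, and there are $\alpha_n>0$ such that $\{U(\mu_n+\sigma_nx)-U(\mu_n)\}/\alpha_n\to h_c(x)$ for all $x$.*

*In these three cases $W$ has, respectively, the type of*
$$h_c\Big(-\frac{\log G}{m+1}\Big),\qquad h_c(E/k),\qquad h_c(N),$$
*where $G$ is a gamma rv with shape $k/(m+1)$.*

**Corollary 2.1.** *Under (1.2), the possible non-degenerate limit types are exactly those of*
$$G^{-\alpha},\ -G^{\alpha},\ -\log G;\qquad e^{\alpha E},\ -e^{-\alpha E},\ E;\qquad e^{\alpha N},\ -e^{-\alpha N},\ N,$$
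*where $\alpha>0$ and $G$ is a gamma rv of any shape.*

Example 3.1 shows that all these types occur.

**Remark 2.1.** If $\inf m_j>-1$, then $\sigma_n$ is bounded. Hence, under (1.2), such a sequence either has a limit in $(-1,\infty]$ or admits no non-degenerate limit law for any parent.

In Subsections 2.2 and 2.3 we replace $\gamma_{r,n}$ by $\gamma_{r,n}/k$ and $U(t)$ by $U(t/k)$. This changes $c$ to $c/k$ in (1.1) and leaves (C3) unchanged. Thus we take $k=1$ and write
$$\gamma_{r,n}=1+S_n-S_r,\qquad S_n=d_1+\dots+d_{n-1},$$
where $d_j\ge0$ equals $(m_j+1)/k$ in the original parameters. From $\gamma_{r,n+1}=\gamma_{r,n}+d_n$ we get
$$-d_n\sigma_n^2\le\mu_{n+1}-\mu_n=1-\sum_{r=1}^n\frac{d_n}{\gamma_{r,n}(\gamma_{r,n}+d_n)}\le1, \tag{2.2}$$
$$\sigma_{n+1}^2\le\sigma_n^2+1,\qquad T_{n+1}\le_{st}T_n+E, \tag{2.3}$$
where $\le_{st}$ is the usual stochastic order.

### 2.2 Sums of exponential rv's

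Let $\mathcal P$ be the class of laws of
$$\xi=\mu+\tau N+\sum_{j\ge1}\lambda_j(E_j-1),\qquad 1=\lambda_1\ge\lambda_2\ge\dots\ge0,$$
with independent terms and finite variance $\sigma^2=\tau^2+\sum\lambda_j^2$. Their densities are Pólya frequency functions (Schoenberg, 1951). We call the $\lambda_j$ the *weights* and their reciprocals the *rates*. Each $T_n$ belongs to $\mathcal P$.

Write $\bar F_\xi=1-F_\xi$ and $H_\xi=-\log\bar F_\xi$, and let $l_\xi\ge-\infty$ be the left endpoint of $\xi$. With $\eta=\xi-E_1$, the survival function and the density are
$$\bar F_\xi(x)=e^{-x}\,\mathbb E\min(e^\eta,e^x),\qquad f_\xi(x)=e^{-x}\,\mathbb E[e^\eta;\eta\le x]. \tag{2.4}$$
So $F_\xi$ maps $(l_\xi,\infty)$ homeomorphically onto $(0,1)$, and $H_\xi'\le1$. Also $\mathbb Ee^{s\xi}<\infty$ for all $s<1$, and $l_\xi=-\infty$ if $\sum\lambda_j=\infty$.

**Lemma 2.1.**

(a) *A sequence in $\mathcal P$ with bounded means and variances has a subsequence converging weakly to a member of $\mathcal P$, with convergence of the mean, the variance and every weight. If the variances tend to infinity, the standardized laws tend to that of $N$.*

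(b) *$H_\xi'(x)\to1$ as $x-\mu\to\infty$, uniformly for bounded $\sigma$.*

(c) *If $R>1$ is not a rate, then as $x\to\infty$*
$$\bar F_\xi(x)=\sum_{\rho<R}P_\rho(x)e^{-\rho x}+O(e^{-Rx}).$$
*The sum is over the distinct rates, and $P_\rho$ is a nonzero polynomial whose degree is one less than the multiplicity of $\rho$. In particular, if $\kappa\le\sigma^2$ is the multiplicity of the rate $1$, then*
$$\bar F_\xi(x)\sim C_\xi x^{\kappa-1}e^{-x},\qquad C_\xi=\frac{\mathbb Ee^{\xi-E_1-\dots-E_\kappa}}{(\kappa-1)!}\ge\frac{e^{\mu-\kappa}}{(\kappa-1)!}. \tag{2.5}$$

(d) *Two members of $\mathcal P$ whose df's agree along a sequence tending to $+\infty$ are equal.*

**Proof.** (a) The logarithm of the characteristic function is $i\mu z-\sigma^2z^2/2+\sum J(\lambda_jz)$, where $J(y)=-\log(1-iy)-iy+y^2/2$ satisfies $|J(y)|\le|y|^3/3$. The first assertion follows by diagonal selection and dominated convergence, because $\lambda_j\le\sigma/\sqrt j$. The second follows from $\sum(\lambda_j/\sigma)^3\le1/\sigma$.

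(b) Log-concavity is preserved by convolution and weak limits, so $H_\xi$ is convex. By Jensen's inequality, $H_\xi(\mu)\le\mathbb EH_\xi(\xi)=1$. For $0<s<1$, Markov's inequality applied to $e^{s\xi}$ gives $H_\xi(x)\ge s(x-\mu)-\sigma^2/(1-s)$. Therefore, for $x>\mu$,
$$1\ge H_\xi'(x)\ge s-\frac{1+\sigma^2/(1-s)}{x-\mu}.$$

(c) Let $V$ be the sum of the finitely many $\lambda_jE_j$ with rate below $R$. By partial fractions, $P(V>y)$ equals an exponential polynomial of the stated form for $y\ge0$. It differs from that polynomial by $O(e^{-Ry})$ on the whole line. Substitute $y=x-(\xi-V)$ and take expectations, using $\mathbb Ee^{R(\xi-V)}<\infty$. The lower bound in (2.5) is Jensen's inequality.

(d) By (c), the two laws have the same weights and the same constant in (2.5). After interchanging them if necessary, they are the laws of $\xi$ and $\xi+\zeta$, where $\zeta$ is independent of $\xi$, normal or constant, and $\mathbb Ee^\zeta=1$. If $\zeta$ is not constant, then $\mathbb E\min(ye^\zeta,K)<\min(y,K)$ for all $y,K>0$. By (2.4), $\bar F_{\xi+\zeta}<\bar F_\xi$ everywhere, a contradiction. So $\zeta=0$. ∎

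**Lemma 2.2.**

(a) *If $\sup_n\sigma_n<\infty$, every subsequential limit of $T_n-\mu_n$ has $\tau=0$.*

(b) *If $d_n\to d\in(0,\infty]$, then $\limsup(\mu_{n+1}-\mu_n)\le0$ and*
$$T_n-\mu_n\xrightarrow{w}\sum_{j\ge0}\frac{E_j-1}{1+jd}.$$
*For $d=\infty$ the limit means $E_0-1$. For $d<\infty$ it is a translate of $-d^{-1}\log G$, where $G$ is gamma with shape $1/d$.*

**Proof.** If $i$ of the points $S_r$ lie in an interval of length one and $q$ is the largest of their indices, then $\sigma_q^2\ge i/4$. So in both (a) and (b), every such interval contains at most a fixed number $C$ of the points. The $j$th weight of $T_n$ is then at most $C/j$. Dominated convergence gives (a) and the weak limit in (b). The gamma form follows from Weierstrass' product for $\Gamma$.

Finally, apply Fatou's lemma in (2.2), using
$$\sum_{j\ge0}\frac d{(1+jd)(1+(j+1)d)}=1. \tag{2.6}$$
When $d=\infty$, the term $r=n$ in (2.2) already tends to one. ∎

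The next lemma says that the variance cannot grow much while the mean stays near its running maximum.

**Lemma 2.3.** *Let $p\le n$. Suppose that $\mu_j\le\mu^*$ for $j\le n$, and $\mu_j\ge\mu^*-L$ for $p\le j\le n$. Then $\sigma_n^2\le\sigma_p^2+2L+1$.*

**Proof.** Let $K(y)=1/(1+y)$ for $y\ge0$ and $K(y)=0$ for $y<0$. Its Laplace transform $\hat K(z)=\int_0^\infty e^{-u}(z+u)^{-1}du$ is a Stieltjes function. The reciprocal of a nonzero Stieltjes function is a complete Bernstein function (Schilling et al., 2012, Theorem 7.3). That is,
$$1/\hat K(z)=\alpha+\beta z+\int_0^\infty(1-e^{-zv})w(v)\,dv,$$
where $\alpha,\beta\ge0$ and $w$ is completely monotone, hence nonnegative and nonincreasing.

We have $\hat K(0+)=\infty$, and $1/\hat K(z)=z+1+o(1)$ as $z\to\infty$. Thus $\alpha=0$, $\beta=1$ and $\int w=1$. It follows that $\hat K-\hat K\hat w=1-z\hat K$, which is the transform of $K^2$. By continuity,
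$$K(y)^2=K(y)-\int_0^\infty K(y-v)w(v)\,dv,\qquad y\ge0.$$
Put $f(s)=\sum_{j\le n}K(s-S_j)$. For $q\le n$, summing this identity over $y=S_q-S_j$, $j\le q$, gives
$$\sigma_q^2=\mu_q-\mu^*+\int_{-\infty}^{S_q}(\mu^*-f(s))\,w(S_q-s)\,ds. \tag{2.7}$$

For $S_j\le s<S_{j+1}$ and $j<n$ we have $\mu_{j+1}-1\le f(s)\le\mu_j$. Hence $\mu^*-f\ge0$ on $(-\infty,S_n)$, and $\mu^*-f\le L+1$ on $[S_p,S_n)$. Use (2.7) with $q=n$, then the monotonicity of $w$, then (2.7) with $q=p$:
$$\sigma_n^2\le L+1+\int_{-\infty}^{S_p}(\mu^*-f(s))\,w(S_p-s)\,ds=L+1+\sigma_p^2+\mu^*-\mu_p.$$
Since $\mu^*-\mu_p\le L$, the lemma follows. ∎

**Lemma 2.4.** *Under (1.2), at least one of the following holds.*

**(I)** *There are $n_i\to\infty$ with $\sigma_{n_i}\to\infty$ such that, for every $y>0$, some indices $p_i\to\infty$ satisfy*
$$(\mu_{n_i}-\mu_{p_i})/\sigma_{n_i}\to y,\qquad \sigma_{p_i}/\sigma_{n_i}\to1.$$

**(II)** *For any sequence $f_n=\mu_n+O(\sigma_n)$, put $n(t)=\min\{n:f_n\ge t\}$. Then $\sigma_n$ and $\mu_n-t$ remain bounded as $t\to\infty$, both for $n=n(t)$ and for $n=n(t)-1$.*

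**Proof.** Put $\theta_n=\mu_n+\sigma_n^{3/2}$, and call $n$ *leading* if $\theta_n\ge\theta_j$ for all $j\le n$.

Suppose first that $\sigma_n\to\infty$ along a sequence of leading indices. For $n$ in this sequence, let $p<n$ be the last index with $\mu_p<\mu_n-y\sigma_n$. It exists for large $n$, since $\mu_n\ge\sigma_n^2$. By (2.2), $\mu_p\ge\mu_n-y\sigma_n-1$, so $p\to\infty$. The inequality $\theta_p\le\theta_n$ gives $\limsup\sigma_p/\sigma_n\le1$. Lemma 2.3, with $\mu^*=\theta_n$ and $L=\sigma_n^{3/2}+y\sigma_n+1=o(\sigma_n^2)$, gives $\liminf\sigma_p/\sigma_n\ge1$. This proves (I).

Otherwise $\sigma_n$ is bounded on the leading indices. Let $n=n(t)$, and let $q$ maximize $\theta_j$ over $j\le n$. Then $q$ is leading, so
$$\mu_n+\sigma_n^{3/2}\le\theta_q=f_q+O(1)\le f_n+O(1)=\mu_n+O(\sigma_n).$$
Hence $\sigma_n=O(1)$. By (2.2),
$$\mu_{n-1}+\sigma_{n-1}^{3/2}\le\theta_q\le\mu_n+O(1)\le\mu_{n-1}+O(1).$$
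So $\sigma_{n-1}$ and $\mu_n-\mu_{n-1}$ are bounded. Now (II) follows from $f_{n-1}<t\le f_n$. ∎

### 2.3 Proof of Theorem 2.1

**Proof of the sufficiency.** The convergence in (1.1) and in (C3) is locally uniform. Under (C1) or (C2), take $b_n=U(\mu_n)$ and $a_n=a(\mu_n)$, and apply Lemma 2.2(b). Under (C3), take the same $b_n$ and $a_n=\alpha_n$, and apply Lemma 2.1(a). Since $h_c(y+\cdot)\simeq h_c$, the limits have the stated types.

**Preliminaries for the necessity.** Assume (2.1), and let $Q$ be the right-continuous quantile function of $W$. We use three standard facts.

**(F1)** Suppose $n_i\to\infty$ and $(T_{n_i}-t_i)/s_i\xrightarrow{w}\xi$, where $\xi$ is normal or belongs to $\mathcal P$. Then
$$\{U(t_i+s_ix)-b_{n_i}\}/a_{n_i}\to Q(F_\xi(x)),\qquad x>l_\xi.$$
Indeed, if $v<F_\xi(x)<v'$, then $U(t_i+s_ix)$ eventually lies between a $v$-quantile and a $v'$-quantile of $X_{n_i:n_i}$.

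**(F2)** If two positive affine normalizations of one sequence of monotone functions have finite nonconstant limits $g,g_1$ on an open interval, then the affine maps relating the normalizations converge, and $g\simeq g_1$ there. This follows by evaluation at two continuity points where $g_1$ takes different values.

**(F3)** If $g$ is nondecreasing and nonconstant on $\mathbb R$, and $g(y+\cdot)\simeq g$ for all $y>0$, then $g\simeq h_c$ for some $c$. Indeed, translation by $y$ multiplies the measure $dg$ by a continuous multiplicative factor $e^{cy}$, so $e^{-cx}dg(x)$ is translation invariant.

Given $t_i\to\infty$, a *window* at $(t_i)$ is a subsequential weak limit of $T_{n_i}-t_i$, where $\mu_{n_i}-t_i$ and $\sigma_{n_i}$ are bounded. Windows belong to $\mathcal P$. Windows that are compared are always taken along a common subsequence.

**Proof of the necessity in case (I).** Apply (F1) to $n_i$ and to $p_i$, both with $t_i=\mu_{n_i}$ and $s_i=\sigma_{n_i}$. By (F2), $g=Q\circ\Phi$ satisfies $g(y+\cdot)\simeq g$ for every $y>0$. Thus $Q\circ\Phi\simeq h_c$. It remains to prove that $\sigma_n\to\infty$ along the full sequence, for then (F1) gives (C3).

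We first show that *any two windows $\xi,\xi'$ at the same $(t_i)$ coincide*. Put $z=\Phi^{-1}\circ F_\xi$ and $z_1=\Phi^{-1}\circ F_{\xi'}$. By (2.5), both are $\sqrt{2x}+o(1)$ as $x\to\infty$. By (F1) and (F2), $h_c(z)\simeq h_c(z_1)$ on a right half-line.

For $c\le0$ this forces $z=z_1$ there. For $c>0$ it forces $e^{cz}=e^{cz_1}+B$. If $B\ne0$, the mean value theorem yields
$$\frac{\bar F_{\xi'}(x)}{\bar F_\xi(x)}-1\sim\frac Bc\sqrt{2x}\,e^{-c\sqrt{2x}}.$$
This is impossible, since by Lemma 2.1(c) the left side is a rational function plus an exponentially small term. So $z=z_1$ for large $x$ in every case, and Lemma 2.1(d) proves the claim.

Now suppose $\liminf\sigma_n^2<V<\infty$. Since $\sigma_n$ is unbounded, (2.3) gives arbitrarily large pairs $p<q$ with
$$\sigma_p^2\le V,\qquad \sigma_q^2\ge V+3,\qquad V<\sigma_n^2<V+4\quad(p<n\le q).$$
If $d_p,\dots,d_{n-1}\ge1$, then $\sigma_n^2\le V+\sum_{i\ge1} i^{-2}<V+2$. So there is a first $j\in[p,q)$ with $d_j<1$, and it satisfies $\sigma_j^2<V+2$. Take a sequence of such pairs along which $d_j\to d$ and $T_j-\mu_j\xrightarrow{w}\xi$, and consider windows at $(\mu_j)$.

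By (2.2), the index $j+1$ also gives a window, which must be $\xi$. Comparing rates shows that the rates of $\xi$ are $1,1+d,1+2d,\dots$. Here $d>0$, because the variance is finite. Comparing means gives
$$0=\lim(\mu_{j+1}-\mu_j)=1-\lim\Big(d_j\sigma_j^2-\sum_r\frac{d_j^2}{\gamma_{r,j}^2(\gamma_{r,j}+d_j)}\Big)=-d\tau^2.$$
The sum converges termwise, as in Lemma 2.1(a), and we used (2.6). Thus $\xi$ has $\tau=0$.

Let $j'>j$ be the first index with $|\mu_{j'}-\mu_j|+|\sigma_{j'}^2-\sigma_j^2|\ge1$. Then $j'\le q$, and the window given by $j'-1$ is $\xi$. If $d_{j'-1}$ were bounded along a subsequence, then by (2.2) the index $j'$ would also give the window $\xi$, contrary to its definition. Hence $d_{j'-1}\to\infty$.

Since $\tau=0$, the squared weights of $T_{j'-1}$ converge in $\ell^1$. Therefore
$$\sigma_{j'}^2=1+\sum_r(\gamma_{r,j'-1}+d_{j'-1})^{-2}\to1.$$
This contradicts $\sigma_{j'}^2>V>1$, and (C3) is proved.

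**Proof of the necessity in case (II).** We show that (C1) or (C2) holds. The idea is that each region of the line lies in the far right tail of earlier windows, where all members of $\mathcal P$ behave alike.

*Step 1: $Q$ is not constant near $1$.* Suppose it is constant on $[v,1)$, with $v\in(0,1)$ minimal. Put $x_\xi=F_\xi^{-1}(v)$, the point from which $Q\circ F_\xi$ is constant.

Two windows with $x_\xi<x_{\xi'}$ must satisfy $l_{\xi'}\ge x_\xi$. Otherwise (F2) would apply on $(\max(l_\xi,l_{\xi'}),\infty)$, although the two functions become constant at different points. Since $\xi'\ge_{st}l_{\xi'}+E$, it also follows that
$$x_{\xi'}-x_\xi\ge\delta:=-\log(1-v).$$

Use (II) with $f_n=F_{T_n}^{-1}(v)$, which is $\mu_n+O(\sigma_n)$ by Chebyshev's inequality. For fixed $y$, the indices $n(t_i+y)-1$ and $n(t_i+y)$ give windows $\xi,\xi'$ with $x_\xi\le y\le x_{\xi'}$. By (2.3), $l_{\xi'}\le l_\xi<x_\xi$. Hence $x_\xi=x_{\xi'}=y$. Taking $y=0$ and $y=\delta/2$ contradicts the separation just proved.

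*Step 2: profiles.* A *profile* is a finite nonconstant limit on $\mathbb R$ of positive affine normalizations of $U(t_i+\cdot)$, where $t_i\to\infty$. From now on $n(t)$ refers to $f_n=\mu_n$.

Given $t_i\to\infty$, choose a diagonal subsequence along which, for every integer $j$, the indices $n(t_i+j)$ give a window $\xi_j$. Its mean lies in $[j,j+1]$, and its variance is at most a constant $M$ independent of $j$ and $(t_i)$.

By Step 1, each $Q\circ F_{\xi_j}$ is nonconstant on every right half-line. Also $l_{\xi_j}\to-\infty$ as $j\to-\infty$. By (F1) and (F2), the normalization belonging to $j=0$ therefore produces a profile $g$. It is unique up to $\simeq$, and every window $\xi$ along the subsequence satisfies
$$g\simeq Q\circ F_\xi\quad\text{on }(l_\xi,\infty). \tag{2.8}$$

Applying (2.8) and Chebyshev's inequality to the $\xi_j$, we find $R$ such that every profile is nonconstant on every open interval of length $R$. Normalize functions so that their integrals over $[0,1]$ and $[R+1,R+2]$ are $0$ and $1$. We have shown that every sequence of normalized functions $U(t_i+\cdot)$, $t_i\to\infty$, has a subsequence converging in $L^1_{\rm loc}$. Hence the limit points, which are the normalized profiles, form a compact set. Translates of profiles are profiles.

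*Step 3: a profile with a period.* Fix a profile $g$. By (2.5), two of its windows $\xi_j$, $j\ge0$, say $\xi$ and $\xi'$, have the same $\kappa$ and satisfy $C_{\xi'}>C_\xi$. Put $\phi=F_{\xi'}^{-1}\circ F_\xi$. Then, as $x\to\infty$,
$$\phi(x)-x\to\omega:=\log(C_{\xi'}/C_\xi)>0,$$
and (2.8) gives $g\circ\phi=Ag+B$ on $(l_\xi,\infty)$.

Let the profile $g_*$ be a limit point of the normalized translates $g(j+\cdot)$, $j\to\infty$. Passing to the limit gives $g_*(x+\omega)=Ag_*(x)+B_*$ for a constant $B_*$. Put $c=\omega^{-1}\log A$. An affine change of $g_*$ makes $B_*=\omega$ if $c=0$, and $B_*=0$ otherwise. By monotonicity,
$$g_*=u\ \ (c=0),\qquad g_*=e^{cu}\ \ (c>0),\qquad g_*=-e^{cu}\ \ (c<0),$$
where $u$ is nondecreasing and $u(x+\omega)=u(x)+\omega$. In particular $u(x)-x$ is bounded.

*Step 4: every profile $g$ satisfies $g\simeq g_*(y+\cdot)$ for some $y$.* Fix a window $\xi_*$ of $g_*$. For the windows $\xi_j$ of $g$, put $\phi_j=H_{\xi_*}^{-1}\circ H_{\xi_j}$. By (2.8), $g\simeq g_*\circ\phi_j$ on $(l_{\xi_j},\infty)$.

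As $j\to-\infty$, Lemma 2.1(b) gives $\phi_j(0)\to\infty$ and $\phi_j(x)-\phi_j(0)\to x$. Reduce $\phi_j(0)$ modulo $\omega$, and pass to a subsequence along which the residues tend to some $y$. The claim follows from (F2).

Call a subsequential limit of $T_n-\mu_n$, taken with bounded variances, a *shape*. Let $\mathcal K$ be the set of $\xi\in\mathcal P$ for which $g_*\simeq Q\circ F_\xi$ on $(l_\xi,\infty)$. By Steps 2 and 4, every shape has a translate in $\mathcal K$.

*Step 5: comparison within $\mathcal K$.* Let $\xi,\xi'\in\mathcal K$ have multiplicities $\kappa,\kappa'$, and put $\phi=F_{\xi'}^{-1}\circ F_\xi$. Then $g_*\circ\phi=A'g_*+B'$ on $(l_\xi,\infty)$, and by (2.5)
$$\phi(x)=x+(\kappa'-\kappa)\log x+\omega'+o(1),\qquad\omega'=\log(C_{\xi'}/C_\xi).$$
Letting $x\to\infty$ shows that $A'=1$ if $c=0$, and $B'=0$ if $c<0$. In all cases $u(\phi(x))-u(x)$ tends to a finite limit $\beta$, which is $B'$ if $c=0$ and $c^{-1}\log A'$ otherwise.

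Since $u(x)-x$ is bounded, $\kappa'=\kappa$. Taking the limit along $x+j\omega$ gives $u(x+\omega')=u(x)+\beta$, first off a countable set and then everywhere by right-continuity. Boundedness of $u(x)-x$ forces $\beta=\omega'$. Thus $\chi=\phi-\omega'$ satisfies
$$g_*(\chi(x))=g_*(x)+B\quad(x>l_\xi),\qquad \chi(x)-x\to0\quad(x\to\infty), \tag{2.9}$$
with a constant $B$ that vanishes when $c\le0$.

*If $B=0$, then $\xi'$ is a translate of $\xi$.* Indeed, $u(\xi'-\omega')$ and $u(\xi)$ then have the same law. So the df's of $\xi'-\omega'$ and $\xi$ agree at the points $\sup\{x:u(x)\le j\}$, which tend to infinity, and Lemma 2.1(d) applies.

*Step 6: $\sigma_n$ is bounded.* We first show that the variances in $\mathcal K$ are bounded. For $c\le0$ this follows from Step 5. For $c>0$, fix $v_1<v_2<v_3$ with $Q(v_1)<Q(v_2)$. For $\xi\in\mathcal K$ and $x_i=F_\xi^{-1}(v_i)$,
$$\frac{Q(v_3)-Q(v_2)}{Q(v_2)-Q(v_1)}=\frac{g_*(x_3)-g_*(x_2)}{g_*(x_2)-g_*(x_1)}\ge e^{c(u(x_3)-u(x_2))}-1.$$
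So $x_3-x_2$ is bounded over $\mathcal K$. By the normal limit in Lemma 2.1(a), so is the variance.

Now $\liminf\sigma_n<\infty$ by (II). If $\sigma_n$ were unbounded, (2.3) would give, for every large $V$, infinitely many $n$ with $\sigma_n^2\in[V,V+1]$. This would produce shapes of arbitrarily large variance, a contradiction. By Lemma 2.2(a), every shape has $\tau=0$.

*Step 7: there is only one shape.* By Step 5 we may assume $c>0$. If $d_n$ is bounded, every shape has $\sum\lambda_j=\infty$, so its left endpoint is $-\infty$. Letting $x\to-\infty$ in (2.9) gives $B=0$, as required.

If $d_n$ is unbounded, a subsequence with $d_{n-1}\to\infty$ gives the shape $E-1$. In Step 5, take $\xi'$ to be a translate of $E$ and $\xi$ a translate of any shape. Then $\kappa=1$, and $\chi$ equals $H_\xi$ plus a constant. So $\varepsilon(x)=\chi(x)-x$ decreases to zero.

Suppose that $\xi$ is not a translate of $E$. Then $B>0$ and $0<\lambda_2<1$. By Lemma 2.1(c),
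$$\varepsilon(x)\sim Cx^qe^{-\delta x},\qquad C>0,\quad q\ge0,\quad\delta=\lambda_2^{-1}-1.$$
Evaluating (2.9) at $x+j\omega$ gives
$$g_*\big(x+\varepsilon(x+j\omega)\big)=g_*(x)+Be^{-cj\omega}.$$
As $j\to\infty$, the step $x\mapsto x+\varepsilon(x+j\omega)$ increases $e^{\delta x}$ by $\delta\varepsilon(j\omega)(1+o(1))$, locally uniformly in $x$. Given $x_1<x_2$, iterate this step from $x_1$ until it first passes $x_2$. By right-continuity,
$$\frac{g_*(x_2)-g_*(x_1)}{e^{\delta x_2}-e^{\delta x_1}}=\lim_{j\to\infty}\frac{Be^{-cj\omega}}{\delta\varepsilon(j\omega)}.$$
The right side does not depend on $x_1,x_2$, so $g_*\simeq e^{\delta x}$. Then (2.9) reads $e^{\delta\chi(x)}=e^{\delta x}+B_1$ with $B_1>0$, and hence
$$\frac{f_\xi(x)}{\bar F_\xi(x)}=\frac{e^{\delta x}}{e^{\delta x}+B_1},\qquad x>l_\xi.$$
If $l_\xi$ is finite, this gives $f_\xi(l_\xi+)>0$, which contradicts (2.4) because $\eta$ has no atoms. If $l_\xi=-\infty$, it contradicts $\mathbb Ee^{-\delta\xi}<\infty$. Hence $E-1$ is the only shape.

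*Step 8: conclusion.* By Steps 6 and 7, $T_n-\mu_n$ converges weakly to the unique shape $\zeta$. Its second weight $1/(1+d_{n-1})$ converges too, so $d_n\to d\in[0,\infty]$. The value $d=0$ is excluded, since it would give $\sigma_n\to\infty$.

By Lemma 2.2(b), $\mu_{n(t)}-t\to0$. So every translate $\zeta+y$ is a window of $g_*$. By (2.8), $g_*(y+\cdot)\simeq g_*$ on every right half-line. The constants do not depend on the half-line, because $g_*$ is nonconstant on each of them. By (F3), $g_*\simeq h_c$. By Step 4, every profile is $\simeq h_c$. Consequently
$$\frac{U(t+x)-U(t)}{U(t+1)-U(t)}\to\frac{h_c(x)}{h_c(1)},$$
which is (1.1). Thus (C1) or (C2) holds, and Theorem 2.1 is proved. ∎

### 2.4 Bivariate extremes with an independent random sample size

We return to general $k$. Under (C1) or (C2), put
$$\zeta_r=\sum_{j\ge0}\frac{E_j-1}{k+j(m+1)}-\sum_{j=0}^{r-2}\frac{E_j}{k+j(m+1)}.$$
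Under (C2), only the terms $j=0$, with denominator $k$, are kept.

**Theorem 2.2.** *Assume (1.2) and either (C1) or (C2), and let $a_n=a(\mu_n)$, $b_n=U(\mu_n)$. Let $\nu_n$ be integer-valued rv's, independent of the GOS, with $\nu_n\to\infty$ in probability. Fix $r>s\ge1$. Then*
$$\Big(\frac{X_{\nu_n-r+1:\nu_n}-b_n}{a_n},\ \frac{X_{\nu_n-s+1:\nu_n}-b_n}{a_n}\Big)$$
*converges weakly to a law carried by $\{x:1+cx>0\}^2$ if and only if $\mu_{\nu_n}-\mu_n\xrightarrow{w}Y$ for a real rv $Y$. The limit is $(h_c(Y+\zeta_r),h_c(Y+\zeta_s))$, with $Y$ independent of $(\zeta_r,\zeta_s)$.*

*If (C1) holds and $(m_n-m)\log n\to0$, the condition is equivalent to $\nu_n/n\xrightarrow{w}e^{(m+1)Y}$.*

**Proof.** As in Lemma 2.2(b),
$$(T_{j-r+1,j}-\mu_j,\ T_{j-s+1,j}-\mu_j)\xrightarrow{w}(\zeta_r,\zeta_s),\qquad j\to\infty.$$
Conditioning on $\nu_n$ and using (1.1) gives the sufficiency and the form of the limit.

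Conversely, $h_c$ is a homeomorphism of $\mathbb R$ onto $\{x:1+cx>0\}$. So the assumed convergence and (1.1) imply that $V_n=T_{\nu_n-s+1,\nu_n}-\mu_n$ converges weakly. By conditioning,
$$\mathbb Ee^{izV_n}=\mathbb Ee^{iz(\mu_{\nu_n}-\mu_n)}\,\mathbb Ee^{iz\zeta_s}+o(1).$$
The last factor has no zeros, so Lévy's continuity theorem gives the necessity.

For the final assertion, put $\rho_j=k+j(m+1)$, and let $e_{n,j}$ be the average of $m_i-m$ over $n-j\le i<n$. Then $\gamma_{n-j,n}=\rho_j+je_{n,j}$. If $m_n-m=O(1/\log n)$, then $\max_j|e_{n,j}|=O(1/\log n)$, and so
$$\mu_n=\sum_{j=0}^{n-1}\frac1{\rho_j}-\sum_{j=1}^{n-1}\frac{je_{n,j}}{\rho_j^2}+O\Big(\frac1{\log n}\Big). \tag{2.10}$$
If $m_n-m=o(1/\log n)$, then $\max_j|e_{n,j}|=o(1/\log n)$ and the second sum tends to zero. Hence $\mu_n-(m+1)^{-1}\log n$ converges, which gives the equivalence. ∎

## 3. Illustrative examples

**Example 3.1 (all the listed laws occur).** Take $U=h_c$, so that $F\in D(c)$. Constant sequences then give all the laws in (C1). The sequence $m_j=\sqrt{\log j}$ satisfies (1.2) and gives the generalized Pareto laws in (C2). For (C3), take $k=1$, $m_j\equiv-1$ and $U(t)=h_c(2\sqrt t)$.

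**Example 3.2 (progressive censoring).** Let $R_1,R_2,\dots$ be a bounded sequence of nonnegative integers, and let $k$ be a positive integer. In a life test with $n$ observed failures, withdraw $R_j$ units at the $j$th failure for $j<n$, and the remaining $k-1$ units at the last. The duration of the test is $X_{n:n}$ with $m_j=R_j$.

By Theorem 2.1, the duration has a non-degenerate limit law if and only if $R_j$ is eventually constant and $F\in D(c)$ for some $c$. For instance, withdrawing one unit at every second failure rules out a limit law for every lifetime distribution.

In the remaining examples $k=1$.

**Example 3.3 (neither assumption in (1.2) can be dropped).** If $m_j=j$, then $\gamma_{n-j,n}\ge jn/2$. So $\mu_n\to1$ and $T_n\xrightarrow{w}E$. The maximum converges to the parent law, which is arbitrary.

Next take $m_j=-1-\{1/j!-1/(j+1)!\}$. Then $\gamma_{1,n}=1/n!$, and $\gamma_{r,n}\in[1/2,1]$ for $r\ge2$. Thus $\mu_n\to\infty$ and $T_n/n!\xrightarrow{w}E$. Let $W$ be any rv, with quantile function $Q$, and define
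$$U(t)=b_n+Q(1-e^{-t/n!}),\qquad n!/\sqrt n\le t<n!\sqrt{n+1}.$$
These intervals partition $[1,\infty)$. Take $U$ constant on $(0,1]$, and let $b_n$ increase fast enough to make $U$ nondecreasing. For the corresponding parent, $X_{n:n}-b_n\xrightarrow{w}W$. Hence every law is a limit, although $m_j\to-1$ faster than exponentially.

**Example 3.4 (the rate in Theorem 2.2 is sharp).** Let $F$ be standard exponential, $m_1=m_2=0$, and $m_j=\sin(\log j)/\log j$ for $j\ge3$. Then (C1) holds with $m=0$, and the fixed-size maximum has the Gumbel limit.

In (2.10) we have $e_{n,j}=m_n+O(\log^{-2}n)$ for $j\le n/\log n$, and the remaining $j$ contribute $o(1)$ to the second sum. Therefore
$$\mu_n=\sum_{j=1}^n j^{-1}-\sin(\log n)+o(1).$$
Let $\nu_n$ be geometric with mean $n$. Along a subsequence with $\log n\to\theta$ modulo $2\pi$,
$$X_{\nu_n:\nu_n}-\log n\xrightarrow{w}W_\theta=\log E_0-\log E-\sin(\theta+\log E_0).$$
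Each $W_\theta$ has a right tail of exact order $e^{-x}$, so two of them can have the same type only if they are translates. However,
$$\operatorname{Var}W_{\theta+\pi}-\operatorname{Var}W_\theta=4\operatorname{Im}\big\{e^{i\theta}\big(\Gamma'(1+i)-\Gamma'(1)\Gamma(1+i)\big)\big\}.$$
This is nonzero for some $\theta$, since $\Gamma'(1+i)/\Gamma(1+i)$ is not real. So the random maximum has no non-degenerate limit under any linear normalization. Yet the fixed-size maximum converges, $\nu_n/n$ converges weakly, and $m_n=O(1/\log n)$.

**Example 3.5 (a random size can create a limit).** Let $m_j=1$ when $j$ is a power of two, and $m_j=0$ otherwise. By Theorem 2.1, the fixed-size maximum has no non-degenerate limit for any parent.

Suppose that $[(1-\varepsilon)q,q]$ contains no power of two. Then each $T_{r,q}$ differs from its counterpart for ordinary order statistics by $O(\log q/(\varepsilon q))$ in $L^1$. A geometric $\nu_n$ with mean $n$ has this property with asymptotic probability $1-O(\varepsilon)$. Hence, for $F\in D(c)$, the random bivariate upper extremes converge to the same mixture as those of ordinary order statistics.

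## References

Abd Elgawad, M. A., Elsawah, A. M., Qin, H. and Yan, T. (2017). Asymptotic generalized bivariate extreme with random index. arXiv:1701.04682.

Balkema, A. A. (1973). *Monotone Transformations and Limit Laws*. Mathematical Centre Tracts 45, Amsterdam.

Barakat, H. M. and El-Adll, M. E. (2012). Limit theory of extreme generalized order statistics. *Proc. Indian Acad. Sci. Math. Sci.* 122, 297–311.

Barakat, H. M., Nigm, E. M. and Abd Elgawad, M. A. (2014). Limit theory for bivariate extreme generalized order statistics and dual generalized order statistics. *ALEA Lat. Am. J. Probab. Math. Stat.* 11, 331–340.

Cramer, E. (2003). *Contributions to Generalized Order Statistics*. Habilitation thesis, University of Oldenburg.

Cramer, E. (2014). Extreme value analysis for progressively Type-II censored order statistics. *Comm. Statist. Theory Methods* 43, 2135–2155.

Cramer, E. and Kamps, U. (2003). Marginal distributions of sequential and generalized order statistics. *Metrika* 58, 293–310.

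de Haan, L. and Ferreira, A. (2006). *Extreme Value Theory: An Introduction*. Springer, New York.

Kamps, U. (1995). *A Concept of Generalized Order Statistics*. Teubner, Stuttgart.

Nasri-Roudsari, D. (1996). Extreme value theory of generalized order statistics. *J. Statist. Plann. Inference* 55, 281–297.

Resnick, S. I. (1973). Limit laws for record values. *Stochastic Process. Appl.* 1, 67–82.

Schilling, R. L., Song, R. and Vondraček, Z. (2012). *Bernstein Functions: Theory and Applications*, 2nd ed. De Gruyter, Berlin.

Schoenberg, I. J. (1951). On Pólya frequency functions I. *J. Analyse Math.* 1, 331–374.
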